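\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\eps}{\varepsilon}

\title{When Must Outliers Be Blocked? A Sharp Kurtosis Threshold\\ for Gibbs Sampling in Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers lying between the components of a Gaussian mixture can stall the collapsed Gibbs sampler, and it has been proposed to update their latent variables as a block. We ask when this is necessary and when it can succeed. For large clusters the answer is governed by a fourth-moment statistic $\Lambda$, which is about $Bd^4/n$ for $B$ coincident outliers at Mahalanobis distance $d$ from clusters of size $n$. If $\Lambda<4$, unblocked Gibbs sampling of the outliers mixes in $O(B\log B)$ updates, however they are arranged. For outliers equidistant from two equal components, with $d^4=o(n)$, the spectral gap per sweep is $(1-\Lambda/4)_++o(1)$. Above $4$ sampling is NP-hard, so in the worst case no efficient blocking scheme reaches further than the unblocked sampler. If, however, the outliers form a bounded number of clumps, we give an update of the whole block that converges in polynomial time, at a rate independent of their distance and of the dimension.
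\end{abstract}

\section{Introduction}

Bayesian finite mixtures are usually fit by attaching a latent label to each observation and resampling the labels one at a time. This can be very slow. \citet{tosh14} prove exponential lower bounds for the collapsed Gibbs sampler, \citet{tosh19} show that sampling a Gaussian mixture posterior is NP-hard for worst-case data, and \citet{ascolani25} quantify the sampler's diffusive behavior. The polynomial guarantees of \citet{mou19} and \citet{kumar26} concern other algorithms, for mixtures with known covariance and randomly generated data. None of these results locates the point at which a data set passes from easy to hard.

\citet{swanson24} isolates a specific source of slow convergence. He fixes the labels of the clearly clustered observations and studies those of $B$ outliers lying between the $K$ components. As the components recede, the labels of nearby outliers become perfectly correlated and the convergence rate tends to one. He proposes to draw the outliers' labels jointly, by evaluating all $K^B$ allocations. His bounds on the rate are lower bounds, so they cannot certify that blocking is unnecessary. This leaves a natural question: how many outliers, and how distant, can the ordinary sampler carry, and how much further can blocking go at polynomial cost?

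We answer it when the clusters are large compared with $B$ times the dimension. A single number $\Lambda$, the top eigenvalue of a matrix of squared inner products of residuals, marks a computational phase transition at $\Lambda=4$. Below it the unblocked sampler mixes rapidly (Theorem \ref{thm:fast}), and in Swanson's equidistant setting we find its limiting spectral gap (Theorem \ref{thm:exact}). Above it no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:hard}). What rescues blocking is his further premise that the outliers are close to one another. Under that premise the cost $K^B$ can be replaced by a polynomial for every value of $\Lambda$ (Theorem \ref{thm:clump}).

Several tools come from spin systems. Theorem \ref{thm:fast} uses the spectral form of Dobrushin's condition \citep{hayes06,dyer09}. Theorem \ref{thm:exact} and its corollary parallel results for the Curie--Weiss model \citep{ding09,levin10}. The use of barely supercritical Curie--Weiss gadgets in a hardness proof is due to \citet{galanis24}, following \citet{sly10}. Our target is not an Ising model and its couplings cannot be chosen freely, so the work lies in controlling them uniformly and in realizing the gadgets with points in space. For Theorem \ref{thm:clump}, sequential allocation is a familiar way to build proposals \citep{dahl22}, and \citet{li26} obtains a polynomial density ratio from random-order revealing in $\mathbb Z_2$ synchronization. The nearest worst-case guarantee we know is that of \citet{koehler22} for approximately low-rank Ising models, which covers symmetric two-component location mixtures in fixed dimension.

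Section 2 sets up the model and Section 3 computes the interaction between two labels. Section 4 bounds convergence rates, and Section 5 gives the hardness result. Section 6 describes the block update, and Section 7 is a discussion.

\section{The collapsed model and the outlier block}

Consider a mixture of $K\ge2$ Gaussians in $\mathbb R^D$, with a symmetric Dirichlet$(\beta)$ prior on the weights and independent Gaussian inverse Wishart priors $\mathrm{GIW}(\mu_0,\kappa_0,\nu_0,\Sigma_0)$ on the components, where $\Sigma_0\succ0$. As in \citet{swanson24}, we condition on the labels of all observations except the outliers $y_1,\dots,y_B$, where $B\ge2$. Component $k$ then holds $n_k$ observations and has posterior $\mathrm{GIW}(\mu_k,\kappa_k,\nu_k,S_k)$, with $\kappa_k=\kappa_0+n_k$ and $\nu_k=\nu_0+n_k$. Put
\[
n=\min_kn_k,\qquad \eps=\sqrt{BD/n},
\]
and assume throughout that $\kappa_0\ge0$, $0\le\nu_0\le n$ and $B,D\le n$. We write $|\cdot|$ for cardinality, length or determinant, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

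Define the standardized residuals and their lifts to $\mathbb R^{D+1}$ by
\[
z_{ik}=(S_k/\nu_k)^{-1/2}(y_i-\mu_k),\qquad
x_{ik}=(\kappa_k^{-1/2},\,\nu_k^{-1/2}z_{ik}),\qquad X_{ik}=x_{ik}x_{ik}^T,
\]
and let $d=\max_{i,k}|z_{ik}|$. Allocating a set $A$ of $m$ outliers to component $k$ changes $S_k$ to $S_k+\sum_Au_iu_i^T-(\sum_Au_i)(\sum_Au_i)^T/(\kappa_k+m)$, where $u_i=y_i-\mu_k$. By a Schur complement, this matrix has determinant $|S_k|\,|M_k(A)|/(1+m/\kappa_k)$, where $M_k(A)=I+\sum_{i\in A}X_{ik}$. The standard conjugate marginal likelihood therefore gives the law of the outliers' labels as
\begin{equation}\label{eq:target}
\tpi(c)\propto\prod_kw_k(\{i:c_i=k\}),\qquad w_k(A)=\phi_k(m)\,|M_k(A)|^{-(\nu_k+m)/2},
\end{equation}
where
\[
\phi_k(m)=\Gamma(\beta+n_k+m)\,|S_k|^{-m/2}\Bigl(1+\frac m{\kappa_k}\Bigr)^{(\nu_k+m-D)/2}\prod_{j=1}^D\Gamma\Bigl(\frac{\nu_k+m+1-j}2\Bigr).
\]

\section{Conditional interaction in the latent variable space}

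For distinct $i,j\notin A$, let
\[
J^k_{ij}(A)=\log\frac{w_k(A\cup\{i,j\})\,w_k(A)}{w_k(A\cup\{i\})\,w_k(A\cup\{j\})}.
\]
This measures how much the presence of $j$ in component $k$ attracts $i$. Positive and negative values correspond to Swanson's synergism and antagonism. Put $m=|A|$ and $a_{ij}=x_{ik}^TM_k(A)^{-1}x_{jk}$. The matrix determinant lemma gives
\begin{align}
J^k_{ij}(A)={}&\log\frac{\phi_k(m+2)\phi_k(m)}{\phi_k(m+1)^2}-\frac12\log\bigl((1+a_{ii})(1+a_{jj})\bigr)\nonumber\\
&-\frac{\nu_k+m+2}2\log\Bigl(1-\frac{a_{ij}^2}{(1+a_{ii})(1+a_{jj})}\Bigr).\label{eq:J}
\end{align}
If $n_k\to\infty$ with $B$, $D$, the prior and the residuals fixed, then
\begin{equation}\label{eq:limit}
2n_kJ^k_{ij}(A)\longrightarrow(1+z_{ik}^Tz_{jk})^2-|z_{ik}|^2-|z_{jk}|^2+D+1 .
\end{equation}
The leading term is quartic and unchanged by $z_{jk}\mapsto-z_{jk}$, because a distant outlier acts mainly by inflating the covariance. Thus distant outliers on opposite sides of a component are synergistic, although they pull its mean in opposite directions (compare \citealp[Section 7]{swanson24}). Distant outliers in orthogonal directions are antagonistic.

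The quartic term suggests the $B\times B$ matrices and the statistic
\[
H^k_{ij}=\frac{(z_{ik}^Tz_{jk})^2}{\nu_k},\qquad H_{ij}=\max_{k\ne l}\frac{H^k_{ij}+H^l_{ij}}2,\qquad \Lambda=\|H\| .
\]
The trace of $H^k$ is $\sum_i|z_{ik}|^4/\nu_k$, a sum of the kind defining the kurtosis of \citet{mardia70}, so $\Lambda$ is a spectral kurtosis of the outliers. Always $\Lambda\le Bd^4/n$, and $\Lambda$ is much smaller than this when the outliers point in many directions. The next lemma shows that $H^k$ describes the interactions under all allocations at once.

\begin{lemma}\label{lem:J}
Suppose $BD\le n/2$ and $\Lambda\le\Lambda_1$. There are symmetric matrices $E^k$ with positive entries and $\|E^k\|\le C\eps$, where $C$ depends only on $\Lambda_1$, such that
\[
|J^k_{ij}(A)-H^k_{ij}/2|\le E^k_{ij}\qquad\text{for all }k,\ A\text{ and distinct }i,j\notin A .
\]
\end{lemma}

Proofs that do not follow their statements are in the Supplementary Material.

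\section{Bounding convergence rates}

Let $\gamma$ be $B$ times the spectral gap of the sampler that redraws one uniformly chosen label from its full conditional under $\tpi$. Thus $1/\gamma$ is the relaxation time in sweeps. Let $\rho_{\tpi}$ be the convergence rate of the forward and backward scan used by \citet{swanson24}.

\subsection{General $K$ and $B$}

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ with the following property. If $\lambda=\Lambda/4+CK\eps<1$, then
\[
\gamma\ge1-\lambda,\qquad\rho_{\tpi}\le\lambda^2,
\]
and after $t$ random-scan updates from any start the total variation distance to $\tpi$ is at most $Be^{-(1-\lambda)t/B}$.
\end{theorem}

\begin{proof}
Taking $C\ge1$, Lemma \ref{lem:J} applies with $\Lambda_1=4$. Put $R=(H+\sum_kE^k)/4$, so that $\|R\|\le\lambda$. Moving $j$ from component $l$ to component $k$ changes the conditional log weights of $c_i$ by some $J^k_{ij}$ at $k$, by some $-J^l_{ij}$ at $l$, and by zero elsewhere. The range of this change is at most $|J^k_{ij}|+|J^l_{ij}|\le4R_{ij}$. An exponential tilt by a function of range $s$ moves any probability by at most $s/4$, since the derivative along the tilt is the covariance of that function with an indicator. So the conditional law of $c_i$ moves by at most $R_{ij}$ in total variation.

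Couple two copies of the chain maximally at each update, and let $p_i$ be the probability that they disagree at $i$. An update at $i$ replaces $p_i$ by at most $(Rp)_i$. After $t$ random updates $p\le(I-(I-R)/B)^t\mathbf 1$, so $\sum_ip_i\le B(1-(1-\lambda)/B)^t$. This gives the total variation bound and, letting $t\to\infty$, the bound on $\gamma$. For the systematic scan let $v>0$ be the Perron vector of $R$. If $p\le av$, an update at $i$ preserves this and leaves $p_i\le\lambda av_i$. Each pass therefore gains a factor $\lambda$.
\end{proof}

\subsection{The equidistant case, $K=2$}

Call an instance \emph{equidistant} if $K=2$, $n_1=n_2$, $S_1=S_2$ and $|z_{i1}|=|z_{i2}|$ for every $i$. The outliers may lie anywhere on the hyperplane bisecting the two means. In this case $z_{i1}=u_i-\delta$ and $z_{i2}=u_i+\delta$ for a fixed vector $\delta$ and vectors $u_i\perp\delta$. Hence $w_1=w_2$ and $H^1=H^2=H$.

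\begin{theorem}\label{thm:exact}
Along any sequence of equidistant instances with $BD/n\to0$, $d^4/n\to0$ and $\Lambda$ bounded,
\[
\gamma=(1-\Lambda/4)_++o(1).
\]
Along the same sequence, the correlation of any two labels given all the others tends to zero uniformly.
\end{theorem}

The constant $4$ is therefore exact for every such arrangement of outliers, and the sampler fails long before the conditional correlation of any pair becomes noticeable. In Swanson's own configuration the failure is exponential, and blocks of size $o(B)$ do not repair it.

\begin{corollary}\label{cor:slow}
Suppose in addition that the outliers coincide and $\Lambda=Bd^4/\nu_1\to\Lambda_0>4$. There is $\eta>0$ such that, eventually, every $\tpi$-reversible chain changing at most $\eta B$ labels per step has spectral gap at most $e^{-\eta B}$.
\end{corollary}

To leading order, the sampler tolerates $4/d^4$ such outliers per clustered observation. With $10^5$ observations in each cluster and $d=10$, this is $40$ outliers.

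\section{Limits of blocking above the threshold}

Slow mixing of one family of chains leaves room for a better choice of blocks, or for a different algorithm. In the worst case there is none.

\begin{theorem}\label{thm:hard}
Let $\Lambda_1>4$. Suppose a randomized algorithm runs in time polynomial in the size of the data and samples $\tpi$ to within $1/4$ in total variation on every equidistant instance with
\[
\Lambda\le\Lambda_1,\qquad BD\le n^{2/3},\qquad d^4\le n^{2/3}.
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

For $\Lambda_1<4$ and large $n$, Theorem \ref{thm:fast} solves the same problem with $O(B\log B)$ unblocked updates.

The proof uses both signs in (\ref{eq:limit}). Each vertex of a graph becomes a pile of coincident outliers, just large enough to be above the threshold, so that it leans toward one component or the other. The piles lie in nearly orthogonal directions, which keeps $\Lambda$ near $4$ and makes all pairs of piles weakly antagonistic. Tilting nonadjacent piles slightly toward each other adds just enough synergism to cancel their antagonism. The posterior then concentrates on maximum cuts.

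\section{Blocked sampling of clumped outliers}

The hard instances have a growing number of piles. Suppose instead that the outliers are partitioned into $L$ \emph{clumps} $b_1,\dots,b_L$ with
\begin{equation}\label{eq:clump}
|z_{ik}-z_{jk}|\le r\qquad\text{for all }k\text{ and all }i,j\text{ in the same clump.}
\end{equation}
Nothing is assumed about $\Lambda$, $d$ or the distances between clumps. The case $L=1$ is the main setting of \citet{swanson24}. Larger $L$ covers the orientations in his Section 7, for which no sampler is proposed there.

We allocate the outliers sequentially, after first guessing how many of each clump will go to each component. The outliers a component has received so far then serve as a sample of all those it will receive. Given an order $\omega$ of the outliers, one pass is as follows.

\begin{enumerate}
\item[Step 1] Draw a table of nonnegative integers $(m_{kg})$ uniformly subject to $\sum_km_{kg}=|b_g|$. The \emph{cell} $(k,g)$ is to receive $m_{kg}$ members of $b_g$. Put $\alpha_k=\nu_k+\sum_gm_{kg}$.

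\item[Step 2] Let $T$ be the set already allocated. Let $\bar X_{kg}$ be the average of $X_{ik}$ over the current members of cell $(k,g)$, or over all of $b_g$ if there are none. Put
\[
\hat M_k=I+\sum_gm_{kg}\bar X_{kg},\qquad \hat h_{ik}=-\frac{\alpha_k}2x_{ik}^T\hat M_k^{-1}x_{ik}.
\]

\item[Step 3] Let $m'_{kg}$ be the number of places left in cell $(k,g)$. For each unfinished clump, choose offsets $\lambda_{kg}$ by a fixed deterministic rule so as to maximize, to within an additive error of $1$, the concave function
\begin{equation}\label{eq:offset}
\sum_km'_{kg}\lambda_{kg}-\sum_{i\in b_g\setminus T}\log\sum_ke^{\hat h_{ik}+\lambda_{kg}} .
\end{equation}
Here $k$ ranges over the cells with places left. For $i\in b_g\setminus T$ define probabilities $q_{ik}\propto e^{\hat h_{ik}+\lambda_{kg}}$ on those cells. Allocate the next outlier in $\omega$ according to $q$, and return to Step 2 until none remain.
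\end{enumerate}

Let $q_\omega(c)$ be the probability that a pass produces $c$. It is computed by replaying the pass, since $c$ determines the table. Put $Q_\omega=\frac12q_\omega+\frac12K^{-B}$. From the state $c$, the block update draws independent uniform orders $\omega$ and $\omega'$, proposes $c'\sim Q_{\omega'}$, and accepts with probability
\[
\min\Bigl\{1,\ \frac{\tpi(c')\,Q_\omega(c)}{\tpi(c)\,Q_{\omega'}(c')}\Bigr\}.
\]
This is a Metropolis--Hastings step with the orders as auxiliary variables.

\begin{theorem}\label{thm:clump}
The block update $P$ is reversible for $\tpi$. Under (\ref{eq:clump}) it can be carried out in a number of arithmetic operations polynomial in $B$, $K$, $D$ and $\max_kn_k$, and
\[
P(c,c')\ge B^{-C_rKL^3}\,\tpi(c')\qquad\text{for all }c,c',
\]
where $C_r$ depends only on $r$. Hence, after $t$ updates from any start, the total variation distance to $\tpi$ is at most $\exp(-tB^{-C_rKL^3})$.
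\end{theorem}

Briefly, $\tpi(c)$ is at most the probability of $c$ under a product measure fitted to $c$ itself. After $t$ allocations in random order, Step 2 estimates that measure with squared error of order $1/t$ in any dimension. As in plug-in prediction \citep{dawid84}, these errors add up to a loss of $O(\log B)$ in log probability.

\section{Discussion}

The statistic $\Lambda$ costs one eigenvalue calculation once the clear observations are allocated, and the results suggest how to use it. If $\Lambda$ is well below $4$ and the clusters are large, blocking is unnecessary. If it is above $4$ and the outliers form a few clumps, they can be updated together in polynomial time. If they are scattered over many directions, no general remedy should be expected.

There are limitations. Like those of \citet{swanson24}, the statements concern the conditional law $\tpi$ and say nothing about finding the clusters. The threshold is sharp only as $BD/n\to0$. It is a worst-case threshold outside the equidistant case, since an outlier that strongly prefers one component can raise $\Lambda$ without slowing the chain. Finally, we have not optimized the exponent in Theorem \ref{thm:clump} or tested the update numerically. By Theorem \ref{thm:hard}, the total cost cannot be made polynomial in $L$ unless $\mathrm{NP}=\mathrm{RP}$, even when $r=0$.

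\clearpage
\begin{center}\textbf{\large Supplementary Material}\end{center}

\begin{proof}[{\bf Proof of Lemma \ref{lem:J}}]
Fix $k$. Since $0\le H^k\le2H$ entrywise, $\|H^k\|\le2\Lambda_1$. We drop the index $k$ elsewhere and replace $n$ by $n_k$, which can only decrease $\eps$. Then $n\le\nu\le2n$ and $\kappa\ge n$. Put $G_{ij}=x_i^Tx_j=1/\kappa+z_i^Tz_j/\nu$. We treat the three terms of (\ref{eq:J}) in turn, with bounds that do not depend on $A$.

\emph{First term.} The trigamma function is at most $2/x$ for $x\ge1$, and $D\le n/4$. Also, the second derivative of $\frac12(\nu+m-D)\log(1+m/\kappa)$ is $(\kappa+m)^{-1}-\frac12(\nu+m-D)(\kappa+m)^{-2}$. Hence
\begin{equation}\label{eq:phi}
|(\log\phi)''|\le CD/n\qquad\text{on }[0,B].
\end{equation}
The first term is thus bounded by the constant matrix with entries $CD/n$, whose norm is $C\eps^2$.

\emph{Second term.} We have $H^k=\Psi\Psi^T/\nu$, where $\Psi$ has rows $\mathrm{vec}(z_iz_i^T)$. Therefore $\sum_i|z_i|^4=|\Psi\,\mathrm{vec}(I)|^2\le\nu\|H^k\|D$, and $\sum_iG_{ii}^2\le CD/n$. As $M(A)\succeq I$, it follows that $a_{ii}\le G_{ii}\le C\eps$. The second term is at most $(G_{ii}+G_{jj})/2$ in absolute value, and this matrix has norm at most $(B\sum_iG_{ii}^2)^{1/2}\le C\eps$.

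\emph{Third term.} Use $y\le-\log(1-y)\le y/(1-y)$ and $a_{ij}^2\le a_{ii}a_{jj}$. The third term then lies between $\frac12\nu a_{ij}^2(1-a_{ii}-a_{jj})$ and $\frac12(\nu+B)a_{ij}^2$, so it equals $\frac12\nu a_{ij}^2(1+O(\eps))$.

It remains to compare $\nu a_{ij}^2$ with $H^k_{ij}$. Since $0\preceq I-M(A)^{-1}\preceq\sum_{l=1}^BX_l$, Cauchy--Schwarz gives
\[
|a_{ij}-G_{ij}|\le\sqrt{e_ie_j},\qquad e_i=\sum_lG_{il}^2 .
\]
From $G_{ij}^2\le2H^k_{ij}/\nu+2/n^2$, the matrix $(G_{ij}^2)$ has norm at most $C/n$. Applying it to $\mathbf 1$ gives $|e|^2\le CB/n^2$. Put $r_{ij}=\sqrt{\nu e_ie_j}+\sqrt{2/n}$. Then $|\sqrt\nu\,a_{ij}-z_i^Tz_j/\sqrt\nu|\le r_{ij}$, and the matrix $(r_{ij}^2)$ has norm at most $CB/n\le C\eps^2$. Consequently
\[
|\nu a_{ij}^2-H^k_{ij}|\le2r_{ij}(H^k_{ij})^{1/2}+r_{ij}^2\le\eps H^k_{ij}+(1+1/\eps)r_{ij}^2=:F_{ij},
\]
with $\|F\|\le C\eps$. The third term differs from $H^k_{ij}/2$ by at most $C(F_{ij}+\eps H^k_{ij})$. Let $E^k$ be the sum of the three bounds.
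\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:exact}}]
Code the two labels as $\sigma_i=\pm1$. Let $h_i$ be half the conditional log odds of $\sigma_i=1$, and let $t_i=\tanh h_i=\E(\sigma_i\mid\sigma_{-i})$. For a function $f$ write $\partial_jf=\frac12(f|_{\sigma_j=1}-f|_{\sigma_j=-1})$. Put $\bar E=(E^1+E^2)/4$ and $R=H/4+\bar E$. For $j\ne i$, $\partial_jh_i$ has the form $(J^1_{ij}+J^2_{ij})/4$, so Lemma \ref{lem:J} gives
\begin{equation}\label{eq:dh}
|\partial_jh_i-H_{ij}/4|\le\bar E_{ij},\qquad|\partial_jh_i|\le R_{ij}.
\end{equation}
Here $H$ is positive semidefinite, so $\sum_jH_{ij}^2\le\Lambda H_{ii}\le\Lambda d^4/n$. Since $\|\bar E\|\to0$,
\begin{equation}\label{eq:rows}
\max_i\sum_jR_{ij}^2\to0 .
\end{equation}
The squared conditional correlation of $\sigma_i$ and $\sigma_j$ is the product of the two regression slopes $\partial_jt_i$ and $\partial_it_j$. It is at most $R_{ij}^2$, which proves the last assertion.

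Theorem \ref{thm:fast} gives the lower bound on $\gamma$. For the upper bound it suffices to show $\gamma\le1-\Lambda/4+o(1)$ along any subsequence on which $\gamma$ is bounded away from zero. Let $\mathcal Lf=\sum_j(f-\E(f\mid\sigma_{-j}))$. Its least nonzero eigenvalue in $L^2(\tpi)$ is $\gamma$, and
\[
\langle f,\mathcal Lf'\rangle=\sum_j\E\bigl[(1-t_j^2)\,\partial_jf\,\partial_jf'\bigr].
\]
The law $\tpi$ is invariant under $\sigma\mapsto-\sigma$, so $\E h_i=0$. Hence $\gamma\,\E h_i^2\le\langle h_i,\mathcal Lh_i\rangle\le\sum_jR_{ij}^2$, and $\max_i\E h_i^2\to0$.

Let $v\ge0$ be a unit eigenvector of $H$ for $\Lambda$, and let $f=\sum_iv_i\sigma_i$. Then $\langle f,\mathcal Lf\rangle=\sum_jv_j^2\,\E(1-t_j^2)\to1$. Since $\mathcal Lf=\sum_iv_i(\sigma_i-t_i)$, the spectral theorem gives
\begin{equation}\label{eq:test}
\gamma\langle f,\mathcal Lf\rangle\le\langle f,\mathcal L^2f\rangle=\langle f,\mathcal Lf\rangle-\sum_{i\ne j}v_iv_j\,\E\bigl[(1-t_j^2)\,\partial_jt_i\bigr].
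\end{equation}
By the mean value theorem, $(1-t_j^2)\partial_jt_i=\vartheta_{ij}\,\partial_jh_i$, where $\vartheta_{ij}=(1-t_j^2)\,\mathrm{sech}^2\xi\in[0,1]$ for some $\xi$ within $2R_{ij}$ of $h_i$. By (\ref{eq:rows}) and $\max_i\E h_i^2\to0$, we have $\E\vartheta_{ij}\to1$ uniformly. By (\ref{eq:dh}), the sum in (\ref{eq:test}) is therefore at least
\[
(1-o(1))(\Lambda-\max_iH_{ii})/4-\|\bar E\|=\Lambda/4-o(1).\qedhere
\]
\end{proof}

For the next two proofs fix $\Lambda_0>4$ and define, on $[-1,1]$,
\[
\psi(s)=\frac{\Lambda_0s^2}8-\frac{1+s}2\log\frac{1+s}2-\frac{1-s}2\log\frac{1-s}2 .
\]
The derivative $\psi'(s)=\Lambda_0s/4-\mathrm{artanh}\,s$ is strictly concave on $[0,1)$, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1$. So $\psi$ has exactly two maximizers $\pm s_*$, with $0<s_*<1$ and $\psi''(s_*)<0$. Thus, for some $c_0>0$,
\begin{equation}\label{eq:well}
\psi(s)\le\psi(s_*)-c_0(|s|-s_*)^2\qquad\text{on }[-1,1].
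\end{equation}

\begin{proof}[{\bf Proof of Corollary \ref{cor:slow}}]
The hypotheses force $B\to\infty$. The weight $w_1(A)$ depends only on $m=|A|$. By Lemma \ref{lem:J}, the second differences of its logarithm are within $\min_{i\ne j}E^1_{ij}\le\|E^1\|/(B-1)$ of $\Lambda/(2B)$. So $\log w_1$ is an affine function of $m$ plus $\Lambda_0m^2/(4B)+o(B)$. Put $s=2m/B-1$. By Stirling's formula, the log probability of $s$ is a constant plus $B\psi(s)+o(B)$, uniformly in $s$. For small $\eta$, (\ref{eq:well}) gives $\tpi(|s|\le2\eta)\le e^{-2\eta B}$ eventually. The function $\mathrm{sign}(s)$ has variance tending to one, and it can change only in a step that starts from $|s|\le2\eta$. Its Dirichlet form is therefore at most $2e^{-2\eta B}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:hard}}]
We reduce from \textsc{Max-Cut}. Fix a rational $\Lambda_0\in(4,\Lambda_1)$; implicit constants depend only on $\Lambda_0$. Take a graph with edge set $\mathcal E$ on $q$ vertices, adding isolated vertices so that $q$ is large. Let $\bar{\mathcal E}$ be the set of nonadjacent pairs and $\bar A$ its adjacency matrix. Set
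\[
t=q^{-4},\qquad\ell=q^6,\qquad\theta=\sqrt{2t/\Lambda_0},\qquad D=q+1,\qquad B=q\ell,
\]
and let $n$ be the least multiple of $2D$ that is at least $\Lambda_0q^{14}$.

\emph{The data.} Use the prior $\mu_0=0$, $\Sigma_0=I$, $\kappa_0=\beta=1$, $\nu_0=D$. Then $\nu=n+D$, $\kappa=n+1$ and $\nu t^2/\ell=\Lambda_0+O(q^{-13})$. With $e_j$ the standard basis, cluster 1 consists of $n/(2D)$ copies of each point $qe_D\pm e_j$, $1\le j\le D$. Cluster 2 consists of their negatives. Then $\mu_1=-\mu_2=qe_D\,n/(n+1)$, and $S_1=S_2=S$ is diagonal with $S\succeq(\nu/D)I$. So $\delta=(S/\nu)^{-1/2}\mu_1$ is a multiple of $e_D$ with $|\delta|^2\le q^2D$.

The $q\times q$ matrix
\[
\frac{\nu t}\ell(I+\theta\bar A)-\Bigl(|\delta|^2+\frac\nu\kappa\Bigr)\mathbf 1\mathbf 1^T
\]
has least eigenvalue at least $(\Lambda_0-1-o(1))q^4>0$. It is therefore the Gram matrix of vectors $u_1,\dots,u_q\perp e_D$. For each vertex $v$ place $\ell$ outliers at $(S/\nu)^{1/2}u_v$. The instance is equidistant, and in either component the lifted residuals satisfy
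\begin{equation}\label{eq:gram}
x_v^Tx_{v'}=\frac t\ell(I+\theta\bar A)_{vv'}.
\end{equation}
Thus $|z_v|^2=\Lambda_0q^4+O(1)$, and $z_v^Tz_{v'}=O(q^2)$ for $v\ne v'$. Every row sum of $H$ is $\Lambda_0+o(1)$, so $\Lambda<\Lambda_1$. Moreover $BD$ and $d^4$ are $O(q^8)=o(n^{2/3})$.

To obtain rational data, round the outliers to $q$ binary places, keeping their last coordinate zero. The instance stays equidistant. All quantities are polynomially bounded in $q$ and $M(A)\succeq I$, so $\Lambda$, $d$ and every $\log w(A)$ change by $o(1)$. We may therefore compute with (\ref{eq:gram}).

\emph{The posterior.} Let $A$ contain a fraction $\xi_v$ of pile $v$. Write $\Xi=\mathrm{diag}(\xi)$ and $\xi_+=\sum_v\xi_v$. By Sylvester's identity,
\[
|M(A)|=|I+t\,\Xi^{1/2}(I+\theta\bar A)\Xi^{1/2}|=|I+N|\prod_v(1+t\xi_v),
\]
where $N_{vv'}=\theta t\bar A_{vv'}\{\xi_v\xi_{v'}/((1+t\xi_v)(1+t\xi_{v'}))\}^{1/2}$. As $N$ has zero trace and $\|N\|_F\le q\theta t$, we have $\log|I+N|=-\frac12\|N\|_F^2+O(q^3\theta^3t^3)$. Hence
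\[
\log|M(A)|=\sum_v\Bigl(t\xi_v-\frac{t^2\xi_v^2}2+\frac{t^3\xi_v^3}3\Bigr)-\theta^2t^2\sum_{vv'\in\bar{\mathcal E}}\xi_v\xi_{v'}+O(q^2t^4).
\]
Multiply by $-(\nu+\ell\xi_+)/(2\ell)$. By (\ref{eq:phi}), $\ell^{-1}\log\phi(\ell\xi_+)$ is affine in $\xi_+$ up to an error $O(DB^2/(n\ell))=O(q^{-5})$. So, up to an affine function of $\xi_+$,
\[
\frac{\log w(A)}\ell=\Lambda_0\sum_v\Bigl(\frac{\xi_v^2}4-\frac{t\xi_v^3}6\Bigr)+t\sum_{vv'\in\bar{\mathcal E}}\xi_v\xi_{v'}-\frac t2\xi_+^2+O(q^{-5}).
\]
The last two explicit terms cancel on nonadjacent pairs, leaving $-\frac t2\sum_v\xi_v^2-t\sum_{vv'\in\mathcal E}\xi_v\xi_{v'}$.

Now add the same expression for the complement of $A$, which makes the affine part constant. Multiply the weight by the number $\prod_v\binom\ell{\ell\xi_v}$ of allocations with these fractions. For $s_v=2\xi_v-1$ we get, uniformly in $s$,
\begin{align*}
\ell^{-1}\log\tpi(s)&=\text{const}+\sum_v\psi(s_v)+tU(s)+O(q^{-5}\log q),\\
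U(s)&=-\frac{\Lambda_0+2}8\sum_vs_v^2-\frac12\sum_{vv'\in\mathcal E}s_vs_{v'} .
\end{align*}

\emph{Reading off a cut.} Let $\bar s_v=s_*$ if $s_v\ge0$, and $\bar s_v=-s_*$ otherwise. Then $U(\bar s)$ is a constant plus $s_*^2$ times the size of the cut defined by these signs. The partial derivatives of $U$ are $O(q)$. Combining (\ref{eq:well}) with $Cqty-c_0y^2\le C'q^2t^2$ in each coordinate gives
\[
\sum_v\psi(s_v)+tU(s)\le q\psi(s_*)+tU(\bar s)+O(q^{-5}).
\]
Conversely, for any sign pattern, the attainable $s$ nearest to $\bar s$ achieves the right side up to $O(q/\ell)=O(q^{-5})$. Comparing with a maximum cut, every $s$ whose signs do not give a maximum cut has probability at most $\exp(-s_*^2q^2+O(q\log q))$. There are only $(\ell+1)^q=e^{O(q\log q)}$ values of $s$. Majority votes within the piles of the algorithm's output therefore give a maximum cut with probability at least $3/4-o(1)$. This places the decision version of \textsc{Max-Cut} in RP.
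\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:clump}}]
Constants $C$ depend only on $r$. For $c\ne c'$,
\begin{equation}\label{eq:kernel}
P(c,c')=\tpi(c')\,\E\min\Bigl\{\frac{Q_\omega(c)}{\tpi(c)},\frac{Q_{\omega'}(c')}{\tpi(c')}\Bigr\},
\end{equation}
and for $c=c'$ the right side is a lower bound. The expectation is symmetric in $c$ and $c'$, which proves reversibility. The main task is to show that, for every $c$,
\begin{equation}\label{eq:regret}
\E\log q_\omega(c)\ge\log\tpi(c)-R_0,\qquad R_0=CKL^3\log B .
\end{equation}
Fix $c$ and its table $(m_{kg})$. Cells with $m_{kg}=0$ are omitted from all sums.

\emph{(i) Geometry.} Call $I+\sum_i\xi_iX_{ik}$ admissible for $k$ if $\xi\ge0$ and $\sum_{i\in b_g}\xi_i=m_{kg}$ for every $g$. Within a clump, $X_{ik}\preceq2X_{jk}+2(r^2/\nu_k)I$. Averaging over $i$ and $j$ and using $B\le\nu_k$, any two admissible matrices satisfy
\[
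M'\preceq\chi M,\qquad\chi=2+2r^2 .
\]
Let $M$ be admissible and $i,j\in b_g$. Some admissible $M'$ dominates $m_{kg}X_{ik}$, and $M\succeq I$. Therefore
\begin{equation}\label{eq:lev}
x_{ik}^TM^{-1}x_{ik}\le\chi/m_{kg},\qquad(x_{ik}-x_{jk})^TM^{-1}(x_{ik}-x_{jk})\le2r^2/\alpha_k .
\end{equation}
Put $M_k=I+\sum_{c_i=k}X_{ik}$. For a matrix $X$ attached to component $k$, write $X^*=M_k^{-1/2}XM_k^{-1/2}$. Since $X_{ik}-X_{jk}=x_{ik}(x_{ik}-x_{jk})^T+(x_{ik}-x_{jk})x_{jk}^T$, (\ref{eq:lev}) gives
\begin{equation}\label{eq:diam}
\alpha_km_{kg}\|X_{ik}^*-X_{jk}^*\|_F^2\le C\qquad(i,j\in b_g).
\end{equation}

\emph{(ii) A product measure fitted to $c$.} Let $h_{ik}=-\frac12\alpha_kx_{ik}^TM_k^{-1}x_{ik}$. Let $p_{ik}$ be the probabilities given by exact maximization in Step 3, with $h$ in place of $\hat h$ and $T=\emptyset$. The first-order conditions say that $\sum_{i\in b_g}p_{ik}=m_{kg}$. Put
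\[
v_{ik}=p_{ik}-\mathbf 1\{c_i=k\},\qquad V_k=\sum_iv_{ik}X_{ik},\qquad\Delta=\sum_k\frac{\alpha_k}{4\chi}\|V_k^*\|_F^2 .
\]
The $v_{ik}$ sum to zero over $k$ and over each clump, and $\sum_{i\in b_g}v_{ik}^2\le2m_{kg}$. We claim that
\begin{equation}\label{eq:slack}
\log\tpi(c)\le\sum_i\log p_{ic_i}-\Delta .
\end{equation}

Extend the logarithm $\Phi$ of the product in (\ref{eq:target}) to fractional allocations $(\xi_{ik})$ by giving observation $i$ weight $\xi_{ik}$ in component $k$. By conjugacy, $\Phi(\xi)$ is a constant plus the logarithm of the expectation of $\prod_{i,k}f_k(y_i)^{\xi_{ik}}$. Here $f_k$ is the $k$th mixing weight times the $k$th Gaussian density, and the expectation is under the posterior given the clustered observations. So $\Phi$ is convex. If $\mathcal Z=\sum_{c'}e^{\Phi(c')}$, two applications of Jensen's inequality give
\[
\log\mathcal Z\ge\Phi(p)-\sum_{i,k}p_{ik}\log p_{ik}.
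\]
The allocations $p$ and $c$ have the same component totals, and $M_k+V_k$ is admissible. Using $x-\log(1+x)\ge x^2/(2\chi)$ for $-1<x\le\chi-1$,
\[
\Phi(p)-\Phi(c)=-\sum_k\frac{\alpha_k}2\log|I+V_k^*|\ge\sum_{i,k}v_{ik}h_{ik}+\Delta=\sum_{i,k}v_{ik}\log p_{ik}+\Delta .
\]
The last equality holds because $\log p_{ik}-h_{ik}$ is a function of $i$ plus a function of the cell. The last two displays prove (\ref{eq:slack}).

\emph{(iii) The error in Step 2.} Replay a pass along $c$ in a uniform order. After $t<B$ allocations, $T$ is a uniform subset of size $t$. Put $Z_k=\sqrt{\alpha_k}\,\|\hat M_k^*-I\|_F$. Consider a cell with $m$ members under $c$, of which $s$ lie in $T$. Its contribution to $\sqrt{\alpha_k}(\hat M_k^*-I)$ is $\sqrt{\alpha_k}\,m$ times the difference between $\bar X_{kg}^*$ and the mean of $X_{ik}^*$ over all $m$ members.

Given $s\ge1$, the variance formula for sampling without replacement and (\ref{eq:diam}) bound the mean square of this contribution by $C(m-s)/s$. For $s=0$, (\ref{eq:diam}) gives the bound $Cm$. Both are at most $C(m-s)/(s+1)$, after enlarging $C$. By Vandermonde's identity,
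\[
\E\frac{m-s}{s+1}=\binom Bt^{-1}\sum_{s\ge0}\binom m{s+1}\binom{B-m}{t-s}\le\frac{B-t}{t+1}.
\]
Summing over clumps by Minkowski's inequality,
\begin{equation}\label{eq:Z}
\E Z_k^2\le CL^2\,\frac{B-t}{t+1}.
\end{equation}

\emph{(iv) The loss in Step 3.} Let $W_k=I-(\hat M_k^*)^{-1}$. Since $\hat M_k$ is admissible, $\sqrt{\alpha_k}\|W_k\|_F\le\chi Z_k$. Also $\hat h_{ik}-h_{ik}=\frac12\alpha_k\langle W_k,X_{ik}^*\rangle$. Fix $j_g\in b_g$, and for $i\in b_g$ set
\[
u_{ik}=\frac{\alpha_k}2\langle W_k,X_{ik}^*-X_{j_gk}^*\rangle-\frac{C_1Z_k}{\sqrt{m_{kg}}}.
\]
By (\ref{eq:diam}), $C_1=C_1(r)$ can be chosen so that $-2C_1Z_k/\sqrt{m_{kg}}\le u_{ik}\le0$.

The probabilities proportional to $p_{ik}e^{u_{ik}}$ have the form used in Step 3, for some offsets, except that they may charge full cells. Removing those cells only raises the probabilities of the remaining labels of $c$. Moreover, (\ref{eq:offset}) equals $\sum_{i\in b_g\setminus T}\log q_{ic_i}$ up to a term free of the offsets. So Step 3 does as well as this comparison, up to $1$ per clump. Using $\log x\le x-1$, and $e^u\le1+u+u^2/2$ for $u\le0$,
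\begin{equation}\label{eq:loss}
\sum_{i\notin T}\log\frac{p_{ic_i}}{q_{ic_i}}\le L+\sum_k\sum_{i\notin T}\Bigl(v_{ik}u_{ik}+\frac12p_{ik}u_{ik}^2\Bigr).
\end{equation}
The quadratic terms total at most $CL\sum_kZ_k^2$, since $\sum_{i\in b_g}p_{ik}=m_{kg}$.

For the linear terms write $\mathbf 1\{i\notin T\}=\tau+\zeta_i$, with $\tau=(B-t)/B$. The part carrying $\tau$ is
\[
\tau\sum_k\frac{\alpha_k}2\langle W_k,V_k^*\rangle\le\tau\Delta+C\sum_kZ_k^2 .
\]
For the other part, consider the vectors $\varphi_{ik}=\bigl(\sqrt{\alpha_km_{kg}}\,(X_{ik}^*-X_{j_gk}^*),\,1\bigr)$. They do not depend on $T$ and have length at most $C$. For $i\in b_g$, $u_{ik}$ is the inner product of $\varphi_{ik}$ with a vector that does not depend on $i$ and has length at most $CZ_k/\sqrt{m_{kg}}$. Hence
\[
\sum_{i\in b_g}\zeta_iv_{ik}u_{ik}\le CZ_k^2+\frac1{m_{kg}}\Bigl|\sum_{i\in b_g}\zeta_iv_{ik}\varphi_{ik}\Bigr|^2 .
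\]
By the variance formula again, the last term has expectation at most
\[
\frac{t(B-t)}{B(B-1)}\cdot\frac C{m_{kg}}\sum_{i\in b_g}v_{ik}^2\le C\tau .
\]
With (\ref{eq:Z}), the expectation of (\ref{eq:loss}) is therefore at most $\tau\Delta+L+CKL^3(B-t)/(t+1)$.

Given $T$, the next outlier is uniform on its complement. Divide the last bound by $B-t$ and sum over $0\le t<B$. Since Step 1 chooses among at most $(B+1)^{KL}$ tables,
\[
\E\log q_\omega(c)\ge\sum_i\log p_{ic_i}-\Delta-CKL^3\log B .
\]
Together with (\ref{eq:slack}), this proves (\ref{eq:regret}).

\emph{(v) Minorization.} Let $y=R_0+1-\log\tpi(c)$. If $y\ge B\log K$, the uniform half of $Q_\omega$ gives $Q_\omega(c)\ge e^{-y}/2$ for every $\omega$. Otherwise, $-\log q_\omega(c)$ is nonnegative with mean at most $y-1$. By Markov's inequality it is at most $y$ with probability at least $1/y$. In both cases
\[
\Pr\bigl(Q_\omega(c)/\tpi(c)\ge e^{-R_0-1}/2\bigr)\ge1/(B\log K).
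\]
The same holds for $c'$ and the independent order $\omega'$. By (\ref{eq:kernel}),
\[
P(c,c')\ge\frac{e^{-R_0-1}}{2(B\log K)^2}\,\tpi(c')\ge B^{-C_rKL^3}\,\tpi(c').
\]
The total variation bound follows from Doeblin's coupling.

\emph{(vi) Cost.} Only the maximization in Step 3 needs comment. By (\ref{eq:lev}), $|\hat h_{ik}-\hat h_{j_gk}|\le C\sqrt{\alpha_k}$ for $i\in b_g$. At a maximizer of (\ref{eq:offset}) the expected counts equal the $m'_{kg}$, so $m'_{kg}/m'_{lg}$ lies between the least and greatest of the ratios $q_{ik}/q_{il}$. Hence some maximizer is within $C\max_k\sqrt{\alpha_k}$, in each coordinate, of the point $\lambda_{kg}=\log m'_{kg}-\hat h_{j_gk}$. The Hessian of (\ref{eq:offset}) has norm at most $B$. Gradient ascent from that point with step size $1/B$ therefore reaches additive error $1$ within $CBK\max_k\alpha_k$ iterations.
\end{proof}

\end{document}
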